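\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Stop}{S_{\mathrm{top}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathbf{d}}

\begin{document}

\title{Regularity of minimizers of higher-order integrals:\\
the variables that need no growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sets of variables in which a coercive, locally bounded
Lagrangian $L(t,x,\ldots,x^{(m)})$ may be left unrestricted without losing
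the boundedness of the $m$th derivative of minimizers. Besides $x^{(m)}$,
one may leave free any single scalar variable, or the vector $x^{(m-1)}$.
Every set not contained in one of these carries a polynomial Lagrangian with
a Lavrentiev gap. In particular, scalar integrals $\int L(x^{(k)},x^{(m)})\,dt$
have only regular minimizers, for all $k<m$, with no convexity or continuity
of $L$. For nonnegative Lagrangians of this form we also exclude the
Lavrentiev phenomenon without coercivity.
\end{abstract}


\section{Introduction and preliminaries}

Let $m,n\ge1$. We consider the problem of minimizing
\begin{equation}
\label{Pm}
I[x]=\int_a^b L\bigl(t,x(t),\dot x(t),\ldots,x^{(m)}(t)\bigr)\,dt
\tag{$P_m$}
\end{equation}
among the arcs $x\in W^{m,1}([a,b];\R^n)$ for which $x,\dot x,\ldots,x^{(m-1)}$
take prescribed values at $a$ and $b$. Such arcs are called admissible.
Tonelli's theorem provides a minimizer when $L$ is continuous, convex in
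$x^{(m)}$, and bounded below by a superlinear function of $|x^{(m)}|$. The
classical necessary conditions, on the other hand, concern \emph{regular}
minimizers, those in $W^{m,\infty}$. A minimizer need not be regular, and the
infimum of $I$ over $W^{m,\infty}$ may even exceed the infimum over $W^{m,1}$
\cite{Mania,BallMizel}. This is the Lavrentiev phenomenon.

For $m=1$ there are two standard ways to obtain regularity. One may impose an
integrable bound on $\partial L/\partial x$, and then the dependence on $t$
is immaterial. Or one may impose such a bound on $\partial L/\partial t$, and
then the dependence on $x$ is immaterial \cite{CV85}. In particular, coercive
autonomous problems have only regular minimizers \cite{CV85,AAB}, even when $L$
is merely Borel and locally bounded \cite{DMF}. Alberti and Serra Cassano
\cite{ASC} showed that locally bounded, nonnegative autonomous Lagrangians allow
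approximation in energy by Lipschitz arcs without any coercivity.

For $m>1$, Clarke and Vinter \cite{CV90} proved that $x^{(m)}$ is locally
bounded off a closed null set, and gave conditions under which this set is
empty. Other conditions are due to Sarychev and Torres \cite{SarTor}. Autonomy
no longer suffices: Sarychev \cite{Sarychev} found a Lagrangian
$L(x,\dot x,\ddot x)$ with a Lavrentiev gap. Ferriero \cite{Ferriero} excluded
the gap for continuous Lagrangians $L(x^{(m-1)},x^{(m)})$ that are convex in the
last variable, and for sums of these with positive continuous weights.
Sidi Ammi and Torres \cite[Theorem~4.1]{ST} state regularity for autonomous $C^1$
Lagrangians under a coercivity condition on $\partial L/\partial x^{(m)}$ and
integrable bounds, near the minimizer, on all of
\begin{equation}
\label{eq:list}
\frac{\partial L}{\partial x},\quad \frac{\partial L}{\partial \dot x},\quad
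\ldots,\quad \frac{\partial L}{\partial x^{(m-1)}},\quad
\frac{\partial L}{\partial x^{(m)}} .
\end{equation}
They ask whether minimizers are regular when $L$ depends on two consecutive
derivatives only. The integrability hypotheses of \cite{CV90} were later
reduced by Gavriel and Vinter \cite{GV} and by Gavriel, Lopes and Vinter
\cite{GLV}. The closest result to ours is that of Bernis, Bettiol and Mariconda
\cite{BBM}. They treat nonautonomous Borel Lagrangians, possibly extended
valued, under a growth condition weaker than superlinearity, and need integrable
bounds on the partial subgradients only up to the variable $x^{(m-2)}$.

Thus the last two bounds in \eqref{eq:list} are known to be dispensable. We know
of no result that dispenses with the bound in a variable $x^{(k)}$, $k\le m-2$,
without some other growth restriction, even for $L(x,\ddot x)$. There is a
reason for the difference. If $x^{(m-1)}$ is reparametrized, $x^{(m)}$ is only
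multiplied by a factor. If $x^{(k)}$ is reparametrized, then $m-k$ derivatives of
the change of time enter $x^{(m)}$, and the equation that keeps $x^{(m)}$ fixed
degenerates at every zero of $x^{(k+1)}$.

We give a complete description of the bounds that can be dropped. Let $S$ be a
set of scalar coordinates of $(t,x,\ldots,x^{(m-1)})$, and suppose that an
integrable bound is imposed only in the coordinates outside $S$. Then regularity
follows \emph{if and only if $S$ has at most one element or consists of
components of $x^{(m-1)}$} (Theorems~\ref{thm:main} and~\ref{thm:sharp}). The
case $S=\{t\}$ is classical, and the case of $x^{(m-1)}$ is a variant of the
theorem of \cite{BBM}. The new positive case is that of a single component of
$x^{(k)}$ with $k\le m-2$. It shows that for scalar problems the question of
\cite{ST} has a positive answer for \emph{any} two derivatives, consecutive or
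not. For the same sets $S$ we prove approximation in norm and in energy by
regular arcs, without coercivity (Theorem~\ref{thm:approx}). This carries the
theorem of \cite{ASC}, for locally bounded Lagrangians, to higher order. For
$L(x^{(m-1)},x^{(m)})\ge0$ it also removes the convexity and continuity required
in \cite{Ferriero}.


\section{Outline of the paper and hypotheses}

Section~\ref{sec:nec} contains a necessary condition which takes the place of
the duBois-Reymond equation and involves no derivative of $L$. It also contains
the construction of the variations to which the condition is applied.
Regularity is proved in \S\ref{sec:reg}, approximation in \S\ref{sec:lav}, and
sharpness in \S\ref{sec:sharp}. The idea of comparing a minimizer with its
reparametrizations comes from the first-order theory \cite{CV85,AAB,DMF}, and was
used for $m>1$ in \cite{Ferriero,ST,GV,BBM}.

\medskip

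We write $L=L(z,w)$, where $w\in\R^n$ and
$z=(t,x^0,\ldots,x^{m-1})\in Z=[a,b]\times\R^{mn}$. The scalar coordinates of
$z$ are $t$ and $x_i^k$, $1\le i\le n$, $0\le k<m$. If $S$ is a set of
coordinates, $z_S$ is the corresponding part of $z$. We call $S$ \emph{free} if
\[
S\ \text{has at most one element,}\qquad\text{or}\qquad
S\subset\Stop:=\{x_1^{m-1},\ldots,x_n^{m-1}\}.
\]
For the arc $x$ under consideration we put
\[
z(t)=\bigl(t,x(t),\ldots,x^{(m-1)}(t)\bigr),\qquad w(t)=x^{(m)}(t),\qquad
\ell(t)=L(z(t),w(t)),
\]
and $\tilde z,\tilde w$ have the same meaning for an arc $\tilde x$. A
\emph{minimizer in $W^{m,q}$}, $1\le q<\infty$, is an admissible
$x\in W^{m,q}$ with $\ell\in L^1$ such that $I[x]\le I[\tilde x]$ for all
admissible $\tilde x\in W^{m,q}$ for which $I[\tilde x]\in[-\infty,\infty]$ is
defined. Our hypotheses are the following.

\begin{description}
\item[$(A_1)$] $L:Z\times\R^n\to\R$ is Borel and bounded on bounded sets.
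\item[$(A_2)$] $\ell(t)\ge\theta(|w(t)|)$ a.e., where $\theta$ is bounded below and
$\theta(r)/r\to\infty$ as $r\to\infty$.
\item[$(A_S)$] There are $\delta>0$ and $0\le G\in L^1(a,b)$ such that, for
a.e.\ $t$,
\[
L(\zeta,w(t))\le L(z(t),w(t))+G(t)\,|\zeta-z(t)|
\]
whenever $\zeta\in Z$, $|\zeta-z(t)|\le\delta$ and $\zeta_S=z_S(t)$.
\end{description}

Under $(A_2)$ we may add a constant to $L$ so that, for every $\sigma>0$ and a
suitable constant $N_\sigma$,
\begin{equation}
\label{eq:super}
1+|w|\le\ell,\qquad 1+|w|\le\sigma\ell+N_\sigma\qquad\text{a.e.}
\end{equation}
We always do so.

\begin{remark}
\label{rem:source}
Hypothesis $(A_S)$ says nothing about the dependence of $L$ on $z_S$ and $w$, and
holds with $G=0$ if $L=L(z_S,w)$. For autonomous $L$, integrable bounds on
\eqref{eq:list} in a $\delta$-neighbourhood of $z(t)$ give $(A_\emptyset)$.

The coercivity condition of \cite{ST} implies that
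$|\partial L/\partial w|\ge2\alpha|w|$ for $|w|\ge r_0$, with $\alpha,r_0>0$. This
gives $(A_2)$ as soon as $f=L(z(t),\cdot)$ has an affine minorant for a.e.\ $t$.
In the setting of \cite{ST} the Weierstrass condition provides one. Indeed,
follow a unit speed curve of steepest descent of $f$ in $\{|v|>r_0\}$. The
function $f(v)+\frac\alpha2|v|^2$ is bounded below and decreases at a rate at least
$\alpha r_0$, so the curve reaches $\{|v|=r_0\}$. Since $f(v)-\alpha|v|^2$ does not
increase along it, $f(v)\ge\alpha|v|^2-C$, with $C$ independent of $t$. Hence
the regularity theorem of \cite{ST} falls under the case $S=\emptyset$ of
Theorem~\ref{thm:main}.
\end{remark}


\section{A necessary condition without derivatives}
\label{sec:nec}

Fix $S$, an arc $x\in W^{m,1}$, and $\ell\in L^1$ satisfying \eqref{eq:super}.
Let $M,\eps>0$. We say that a measurable set $E\subset[a,b]$ is
\emph{$(M,\eps)$-replaceable} if there are an arc $\tilde x\in W^{m,1}$ with the
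boundary values of $x$, and an increasing homeomorphism $\phi$ of $[a,b]$,
absolutely continuous together with its inverse, such that:
\begin{description}
\item[$(V_1)$] $\int_E(1+|w|)\le M\eps$, $|\phi(E)|\le M\eps$, and
$|\tilde w|\le M$ a.e.\ on $\phi(E)$;
\item[$(V_2)$] for a.e.\ $t\in E^c=[a,b]\setminus E$,
\[
\tilde w(\phi(t))=w(t),\qquad \tilde z_S(\phi(t))=z_S(t),\qquad
|\tilde z(\phi(t))-z(t)|\le M\eps;
\]
\item[$(V_3)$] $\phi'\le2$ a.e.\ on $E^c$, and $\int_{E^c}\ell\,|\phi'-1|\le M\eps$.
\end{description}
Thus, away from a small set, the new arc reproduces exactly the values of the
variables on which $L$ may depend badly.

\begin{theorem}
\label{thm:nec}
Let $x$ be a minimizer in $W^{m,q}$ and assume $(A_1)$, $(A_2)$, $(A_S)$. Then for
every $M$ there is a constant $C_M$ such that
\begin{equation}
\label{Q}
\int_E\ell\le C_M\,\eps\qquad
\text{for all $\eps>0$ and all $(M,\eps)$-replaceable sets $E$.}
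\end{equation}
\end{theorem}

\begin{proof}
Since $\ell\in L^1$, only the case $M\eps\le\min\{1,\delta\}$ needs a proof. By
$(V_1)$--$(V_3)$, we have $\tilde x\in W^{m,q}$ and
$\|\tilde w\|_1\le2\|w\|_1+M$. So $\tilde z$ stays in a bounded set independent of
$E$ and $\eps$, and $L(\tilde z,\tilde w)\le B_M$ a.e.\ on $\phi(E)$ for some
constant $B_M\ge0$. On the complement we change variables and use $(A_S)$:
\begin{equation}
\label{eq:compare}
\begin{split}
I[\tilde x]&\le B_MM\eps+\int_{E^c}(\ell+M\eps G)\,\phi'\\
&\le I[x]-\int_E\ell+\bigl(B_M+1+2\|G\|_1\bigr)M\eps .
\end{split}
\end{equation}
As $I[x]\le I[\tilde x]$, this proves \eqref{Q}.
\end{proof}

To construct replaceable sets we describe an arc by its Taylor polynomials.
Replaceability is unaffected by a translation of time, so we may put the
origin at any point of $[a,b)$. Let $\Pi$ be the space of $\R^n$-valued
polynomials of degree less than $m$, and let $T_t\in\Pi$ be the Taylor polynomial
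of $x$ at $t$. Then
\begin{equation}
\label{eq:taylor}
T_t=T_0+\int_0^tp_s\,w(s)\,ds,\qquad p_s(\tau)=\frac{(\tau-s)^{m-1}}{(m-1)!}.
\end{equation}
For $D(\tau)=\sum_{i<m}a_i\tau^i$ and $t>0$ set
$\|D\|_t=\sum_{i<m}|a_i|\,t^{i+1-m}$. This norm does not increase with $t$. For
$0\le s\le t$ and $\tau,s'\in[0,2t]$ we have, with $C=C(m)$,
\begin{equation}
\label{eq:norms}
|D^{(j)}(\tau)|\le C\|D\|_t\,t^{m-1-j},\qquad \|p_s\|_t\le2,\qquad
\|p_{s'}-p_s\|_t\le C\,\frac{|s'-s|}{t}.
\end{equation}

\begin{lemma}
\label{lem:moments}
{\rm(a)} Let $f_1,\ldots,f_N$ be continuous real functions, and let
$U_1,\ldots,U_N$ be compact intervals such that $\det(f_i(s_l))\ne0$ on
$U_1\times\cdots\times U_N$. Then the matrices $(\int f_i\,d\nu_l)$, where $\nu_l$
is any probability measure on $U_l$, have uniformly bounded inverses. This applies
to $f_i(s)=s^{i-1}$ and any disjoint $U_l$.

{\rm(b)} Suppose that $A\ge1$, $\int_0^R|w|\le AR$ and $0<\eps\le AR$. There is a
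set $F\subset[R/2,R]$ with $|F|\le\eps$ and $|w|\le8mA$ on $F$, and there is a
linear map $Y\mapsto h_Y$ from $\Pi$ to the functions vanishing off $F$, acting on
each of the $n$ components separately, such that
\[
\int p_s\,h_Y(s)\,ds=Y,\qquad \|h_Y\|_{L^1}\le C\|Y\|_R,\qquad
\|h_Y\|_{L^\infty}\le \frac{CA}{\eps}\|Y\|_R,
\]
where $C=C(m)$.
\end{lemma}

\begin{proof}
(a) The entries are bounded. The determinant is the integral of $\det(f_i(s_l))$
with respect to $\nu_1\otimes\cdots\otimes\nu_N$, and the integrand has constant
sign and is bounded away from zero.

(b) Cut $[R/2,R]$ into $2m$ equal intervals and keep every second one. The set
where $|w|>8mA$ has measure at most $R/(8m)$ in $[0,R]$. So each interval kept
contains a set $F_l$ of measure $\eps/(8mA)$ on which $|w|\le8mA$. Put
$F=\bigcup F_l$ and $h_Y=\sum_l\beta_l\one_{F_l}/|F_l|$, $\beta_l\in\R^n$. The
required identity prescribes the moments $\int(s/R)^ih_Y(s)\,ds$, $0\le i<m$, with
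values bounded by $C\|Y\|_R$. By (a), applied in the variable $s/R$, this
determines the $\beta_l$, and $|\beta_l|\le C\|Y\|_R$.
\end{proof}

For the rest of this section, fix $k\le m-2$ and put
\[
d=m-k\ge2,\qquad y=x_1^{(k)},\qquad \pi D=D_1^{(k)}\quad(D\in\Pi),
\]
where $D_1$ is the first component of $D$. Thus $\pi T_t$ is the Taylor polynomial
of $y$ at $t$, of degree less than $d$. The next lemma steers a perturbed arc back
to $x$ while preserving the pair $(y,w)$ off a small set. Its constants do not
depend on the ratio $R/r$.

\begin{lemma}
\label{lem:glue}
There are $\eta=\eta(m)\in(0,1)$ and a constant $C$, depending only on $m$, $n$,
$b-a$ and $\|x\|_{C^{m-1}}$, with the following property. Let $[0,R]\subset[a,b]$,
$0<r\le R/2$, $\kappa>0$, $A\ge1$ and $P=\pi T_0$. Suppose that
\begin{gather}
|P'(\tau)|\ge\kappa\tau^{d-2},\qquad \tau|P''(\tau)|\le2m|P'(\tau)|
\qquad(r/2\le\tau\le2R),\label{eq:g1}\\
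0<\eps\le\int_0^R(1+|w|)\le\eta\kappa,\qquad \int_0^R\ell\le AR,\label{eq:g2}
\end{gather}
and let $D\in\Pi$, $\|D\|_r\le2\eps$. Then the equation $\pi(T_r+D)(\tau)=y(r)$ has
exactly one solution $r'$ in $[r/2,2r]$. Moreover, there are an increasing
bi-Lipschitz map $\phi$ of $[r,R]$ onto $[r',R]$, a set $F\subset[r,R]$, and an arc
$\tilde x\in W^{m,1}(r',R)$ with Taylor polynomials $T_r+D$ at $r'$ and $T_R$ at
$R$, such that
\begin{enumerate}
\item[\rm(i)] $\tilde x_1^{(k)}\circ\phi=y$ and $|\tilde z\circ\phi-z|\le C\eps$ on
$[r,R]$;
\item[\rm(ii)] $\tilde w\circ\phi=w$ a.e.\ off $F$, while $|F|\le\eps$ and
$|w|+|\tilde w\circ\phi|\le CA$ a.e.\ on $F$;
\item[\rm(iii)] $\phi'\le2$ and $\int_r^R\ell\,|\phi'-1|\le CA\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Steps 1 and 2 the constants depend only on $m$. They do not depend on $\eta$,
which is decreased finitely many times.

\emph{Step 1: matching the value of $y$.}
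Fix $t\in[r,R]$ and put $v=|P'(t)|\ge\kappa t^{d-2}$. The second inequality in
\eqref{eq:g1} gives $4^{-m}v\le|P'|\le4^mv$ on $[t/2,2t]$. Let $\Delta\in\Pi$ with
$\|\Delta\|_t\le c\kappa$, and let $g=\pi(T_t+\Delta)$. By \eqref{eq:taylor} and
\eqref{eq:g2}, $\|T_t+\Delta-T_0\|_t\le(2\eta+c)\kappa$. Hence \eqref{eq:norms} gives
$|g'-P'|+t|g''-P''|\le C(\eta+c)v$ on $[t/2,2t]$. If $c$ and $\eta$ are small, then
\begin{equation}
\label{eq:denom}
|g'|\ge v/C,\qquad |g''|\le Cv/t\qquad\text{on }[t/2,2t].
\end{equation}
Since $d\ge2$, the polynomial $\pi T_t$ agrees with $y$ to first order at $t$.
By \eqref{eq:norms} again,
\[
|g(t)-y(t)|\le Cvt\,\|\Delta\|_t/\kappa,\qquad
|g'(t)-y'(t)|\le Cv\,\|\Delta\|_t/\kappa .
\]
We can therefore fix $c=c(m)>0$ so that the equation $g(\tau)=y(t)$ has exactly one
solution $\tau\in[t/2,2t]$, and this solution satisfies
\begin{equation}
\label{eq:match}
\frac{|\tau-t|}{t}+\left|\frac{y'(t)}{g'(\tau)}-1\right|
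\le\frac{C\|\Delta\|_t}{\kappa}\le\frac14 .
\end{equation}
As $\|D\|_r\le2\eta\kappa<c\kappa$ for small $\eta$, this defines $r'$.

\emph{Step 2: the change of time.}
Take $F$ and $h_Y$ from Lemma~\ref{lem:moments}(b), which applies by
\eqref{eq:g2} and \eqref{eq:super}. For $\|Y\|_R\le3\eps$ put $w_Y=w+h_Y$. Then
\[
\|h_Y\|_{L^1}\le C\eps,\qquad \|h_Y\|_{L^\infty}\le CA,\qquad
\int_r^R|w_Y|\le C\eta\kappa .
\]
Consider the following system for $(\phi(t),\tilde T_t)\in\R\times\Pi$:
\begin{equation}
\label{eq:ode}
\phi'(t)=\frac{y'(t)}{(\pi\tilde T_t)'(\phi(t))},\qquad
\frac{d}{dt}\tilde T_t=p_{\phi(t)}\,w_Y(t)\,\phi'(t),
\end{equation}
with $\phi(r)=r'$ and $\tilde T_r=T_r+D$. Where the denominator is not zero, the
right-hand side is smooth in the unknowns, with coefficients integrable in $t$.
So the solution is locally unique and depends continuously on $Y$. Since $d\ge2$, we
have $p_s^{(k)}(s)=0$. The derivative of $t\mapsto(\pi\tilde T_t)(\phi(t))$ is
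therefore $y'(t)$, and
\begin{equation}
\label{eq:same}
(\pi\tilde T_t)(\phi(t))=y(t).
\end{equation}

Put $\Delta_t=\tilde T_t-T_t$. Take the largest subinterval of $[r,R]$ starting at
$r$ on which the solution exists, $t/2<\phi(t)<2t$ and $\|\Delta_t\|_t<c\kappa$. Let
$e$ be the supremum of $\|\Delta_t\|_t$ there. By \eqref{eq:same} and
\eqref{eq:match},
\begin{equation}
\label{eq:phi}
\frac{|\phi(t)-t|}{t}+|\phi'(t)-1|\le \frac{Ce}{\kappa}\le\frac14
\end{equation}
on that interval. Subtracting \eqref{eq:taylor} from the integrated form of
\eqref{eq:ode}, we get
\begin{equation}
\label{eq:delta}
\Delta_t=D+\int_r^tp_s\,h_Y(s)\,ds
+\int_r^t\bigl(\phi'(s)\,p_{\phi(s)}-p_s\bigr)w_Y(s)\,ds .
\end{equation}
By \eqref{eq:norms} and \eqref{eq:phi}, the last integral has $\|\cdot\|_t$-norm at
most $C(e/\kappa)\int_r^R|w_Y|\le C\eta e$. Thus $e\le C\eps+C\eta e$. For small
$\eta$ it follows that
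\begin{equation}
\label{eq:e}
e\le C\eps\le C\eta\kappa\le c\kappa/2 .
\end{equation}
By \eqref{eq:phi}, \eqref{eq:e} and \eqref{eq:denom}, the solution stays in a
compact set on which the two strict inequalities above hold and the denominator
does not vanish. It therefore exists on all of $[r,R]$, with the same estimates.

At $t=R$, formula \eqref{eq:delta} reads $\Delta_R=D+Y+\Theta(Y)$, where $\Theta$ is
continuous and $\|\Theta(Y)\|_R\le C\eta\eps\le\eps$. The map
$Y\mapsto-D-\Theta(Y)$ sends the ball $\|Y\|_R\le3\eps$ into itself. By Brouwer's
theorem we can choose $Y$ so that $\Delta_R=0$. Then $\phi(R)=R$ by
\eqref{eq:match}.

\emph{Step 3: the new arc.}
Let $\tilde x$ have $m$th derivative $w_Y\circ\phi^{-1}$ and Taylor polynomial
$T_r+D$ at $r'$. By \eqref{eq:ode}, its Taylor polynomial at $\phi(t)$ is
$\tilde T_t$. This gives the condition at $R$ and, by \eqref{eq:same}, the first
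part of (i). Statement (ii) holds by construction. Since $R\le\kappa$ by
\eqref{eq:g2}, estimates \eqref{eq:phi} and \eqref{eq:e} give
$|\phi(t)-t|\le C\eps$ and
$\int_r^R\ell\,|\phi'-1|\le C\eps AR/\kappa\le CA\eps$. This proves (iii). The
second part of (i) follows from \eqref{eq:norms}, \eqref{eq:e} and
\[
\tilde x^{(j)}(\phi(t))-x^{(j)}(t)
=T_t^{(j)}(\phi(t))-T_t^{(j)}(t)+\Delta_t^{(j)}(\phi(t)),\qquad 0\le j<m .
\qedhere
\]
\end{proof}


\section{Main results}

We show that free sets give regularity (\S\ref{sec:reg}) and exclude the
Lavrentiev phenomenon (\S\ref{sec:lav}), and that no other set does either
(\S\ref{sec:sharp}).

\subsection{Regularity of minimizers}
\label{sec:reg}

\begin{theorem}
\label{thm:main}
Let $S$ be free, and let $x$ be a minimizer of \eqref{Pm} in $W^{m,q}$ for some
$1\le q<\infty$. If $(A_1)$, $(A_2)$ and $(A_S)$ hold, then $x\in W^{m,\infty}$.
\end{theorem}

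\begin{corollary}
\label{cor:two}
Let $0\le k<m$, and suppose that $n=1$ or $k=m-1$. Let $L:\R^n\times\R^n\to\R$ be
Borel and bounded on bounded sets, with $L(y,w)\ge\theta(|w|)$ for some $\theta$ as
in $(A_2)$. Then every minimizer of $\int_a^bL(x^{(k)},x^{(m)})\,dt$ belongs to
$W^{m,\infty}$, whatever the boundary values.
\end{corollary}

The corollary is the case $S=\{x_1^k,\ldots,x_n^k\}$, $G=0$. The theorem follows
from Theorem~\ref{thm:nec} and the next proposition, in which $L$ no longer appears.

\begin{proposition}
\label{prop:core}
Let $S$ be free. If $x\in W^{m,1}$ and $\ell\in L^1$ satisfy \eqref{eq:super}, and
\eqref{Q} holds for every $M$, then $w\in L^\infty$.
\end{proposition}

\begin{proof}
Taking $\sigma=1/(2C)$ in \eqref{eq:super}, we see that for every measurable set $B$
\begin{equation}
\label{eq:absorb}
\int_B\ell\le C\int_B(1+|w|)\quad\Longrightarrow\quad
\int_B\ell\le2CN_{1/(2C)}\,|B| .
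\end{equation}
A set that is replaceable for $S$ is replaceable for each subset of $S$. After
renumbering the components, it is therefore enough to treat the three cases
below. In the first two we suppose that $w$ is unbounded, and for large $K$ we put
\[
B=\{|w|>K\},\qquad \eps=\int_B(1+|w|)>0 .
\]
Note that $\eps\to0$ as $K\to\infty$. We show that $B$ lies in an
$(M,\eps)$-replaceable set, with $M$ independent of $K$. Then \eqref{Q} and
\eqref{eq:absorb} give $K|B|\le\int_B\ell\le C|B|$ for all large $K$, which is absurd.

\medskip\noindent\textbf{Case 1: $S=\{t\}$.}
Put the origin at $a$ and apply Lemma~\ref{lem:moments}(b) with $R=b-a$ and
$A=\|\ell\|_1/R$. Let $Y=\int_Bp_sw(s)\,ds$, so that $\|Y\|_R\le2\eps$. Let
$\tilde x$ have the initial values of $x$ and $\tilde w=w\one_{B^c}+h_Y$. By
\eqref{eq:taylor} it also has the final values of $x$. Since
$\|\tilde w-w\|_1\le C\eps$, the set $B\cup F$ is replaceable as required, with
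$\phi$ the identity.

\medskip\noindent\textbf{Case 2: $S=\Stop$.}
Put $u=x^{(m-1)}$. An absolutely continuous function $\tilde u$ is the $(m-1)$st
derivative of an arc with the boundary values of $x$ if it agrees with $u$ at $a$
and $b$ and
\begin{equation}
\label{eq:mom}
\int_a^bt^i(\tilde u-u)\,dt=0,\qquad 0\le i\le m-2 .
\end{equation}
Let $f_1,\ldots,f_N$ be a basis of the space spanned by the constant $1$ and the
functions $t\mapsto\int_a^ts^iw_j(s)\,ds$, $0\le i\le m-2$, $1\le j\le n$. By linear
independence and continuity, there are disjoint nondegenerate intervals
$U_1,\ldots,U_N\subset[a,b]$ as in Lemma~\ref{lem:moments}(a). Fix $K_0\ge1$ such
that each set $U_l\cap\{|w|\le K_0\}$ has positive measure. Given $\Lambda>0$, for
large $K>K_0$ this set contains a subset $F_l$ of measure $\Lambda\eps$. Define
$\psi$ by
\[
\psi(a)=0,\qquad \psi'=(|w|-1)\one_B+\sum_l\beta_l\frac{\one_{F_l}}{|F_l|},\qquad
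\int_a^b\psi'f_i=0\quad(1\le i\le N).
\]
By the lemma, $|\beta_l|\le C_0\eps$ with $C_0$ independent of $\Lambda$ and $K$.
Take $\Lambda=2C_0$ and $\phi(t)=t+\psi(t)$. Then $\psi(b)=0$ and
$\|\psi\|_\infty\le\|\psi'\|_1\le C\eps$. Moreover $\phi'=|w|$ on $B$,
$\frac12\le\phi'\le\frac32$ on the $F_l$, and $\phi'=1$ elsewhere.

The function $\hat u=u\circ\phi^{-1}$ satisfies $|\hat u'|\le2K_0$ a.e.\ on
$\phi(B\cup\bigcup F_l)$, and
$\|\hat u-u\|_1\le2\|\psi\|_\infty\|w\|_1\le C\eps$. For $0\le i\le m-2$, integration
by parts gives $\int t^i\psi w\,dt=0$, and then
\[
\int_a^bt^i(\hat u-u)\,dt
=-\frac1{i+1}\int_a^b\bigl(\phi(t)^{i+1}-t^{i+1}\bigr)w\,dt=O(\eps^2).
\]

To remove these errors, fix $m-1$ distinct Lebesgue points $t_l\in(a,b)$ of $w$,
independently of $K$, and put $J_l=[t_l,t_l+\eps]$. Then $\int_{J_l}|w|\le C\eps$ and
$\eps/2\le|\phi(J_l)|\le C\eps$. For large $K$ the intervals $\phi(J_l)$ lie in fixed
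disjoint compact intervals. On $\phi(J_l)$ replace $\hat u$ by its affine
interpolant plus $\gamma_l\operatorname{dist}(\cdot,\partial\phi(J_l))$, with
$\gamma_l\in\R^n$, and call the result $\tilde u$. The interpolants have bounded
slopes and change the moments by $O(\eps^2)$. Each distance function has integral at
least $\eps^2/16$ over $\phi(J_l)$. By Lemma~\ref{lem:moments}(a), we can achieve
\eqref{eq:mom} with $|\gamma_l|\le C$.

Let $\tilde x$ be the corresponding arc and $E=B\cup\bigcup F_l\cup\bigcup J_l$.
Condition $(V_1)$ holds by construction. Off $E$ we have $\phi'=1$,
$\tilde u\circ\phi=u$ and $\tilde w\circ\phi=w$ a.e. For $j\le m-2$ the function
$x^{(j)}$ is Lipschitz and
$\|\tilde x^{(j)}-x^{(j)}\|_\infty\le C\|\tilde u-u\|_1\le C\eps$. Hence $(V_2)$ and
$(V_3)$ hold as well.

\medskip\noindent\textbf{Case 3: $S=\{x_1^k\}$ with $d=m-k\ge2$.}
Let $y=x_1^{(k)}\in C^1$. If $y$ is constant, then $w_1=0$, the variation of Case~1
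leaves $x_1$ unchanged, and the argument of that case applies. Otherwise fix
$t_*\in(a,b)$ with $y'(t_*)\ne0$. We prove that $\ell$ is essentially bounded on
$[a,t_*]$. The hypotheses are invariant under reversal of time, so the same then
holds on $[t_*,b]$. For $t_0\in[a,t_*]$ put
\[
\omega(r)=\frac1r\int_{t_0}^{t_0+r}\ell,\qquad
\rho=\max_{1\le j\le d-1}|y^{(j)}(t_0)|^{1/(d-j)} .
\]
By Lebesgue's differentiation theorem, it suffices to bound
$\limsup_{r\to0}\omega(r)$ independently of $t_0$. All constants below are
independent of $t_0$. At scales $r\ge\rho$ the function $y$ is nearly at rest, and we
use a delay. At smaller scales we use Lemma~\ref{lem:glue} with origin $t_0$.

\smallskip
\emph{Step 1. There are $r_0>0$ and $A_0$ such that $\omega(r)\le A_0$ whenever
$r>0$ and $\rho\le r\le r_0$.}

We first prepare a fixed interval on which a delay can be absorbed. Take the origin at
$t_*$ and $\kappa=|y'(t_*)|/2$. If $R_*\le1/2$ is small, then \eqref{eq:g1} and
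\eqref{eq:g2} hold with $R=R_*$, $r=R_*/2$, $A=\|\ell\|_1/R_*$, and any
$\eps\in(0,R_*]$. Fix such an $R_*$ and put $t_1=t_*+R_*/2$.

Now let $\rho\le r\le r_0<R_*/2$ and
\[
\eps=\int_{t_0}^{t_0+r}(1+|w|),\qquad \lambda=\eps-r\in[0,\eps].
\]
By choosing $r_0$ small we make $\eps$ as small as we wish, uniformly in $t_0$. Since
$\rho\le r\le\eps$, Taylor's formula gives, on $[t_0,t_0+r]$,
\[
|y-y(t_0)|\le C\eps^d,\qquad |y^{(j)}|\le C\eps^{d-j}\quad(1\le j\le d-1).
\]
Let $H$ be the polynomial of degree less than $2d$ such that
\[
H^{(j)}(t_0)=y^{(j)}(t_0),\qquad H^{(j)}(t_0+\eps)=y^{(j)}(t_0+r)\qquad(0\le j<d).
\]
The polynomial $s\mapsto\eps^{-d}(H(t_0+\eps s)-y(t_0))$ has bounded interpolation
data at $0$ and $1$. Hence $|H^{(d)}|\le C$ on $[t_0,t_0+\eps]$. Let $\tilde x=x$ on
$[a,t_0]$, and continue $\tilde x$ by
\[
\tilde w=(H^{(d)},0,\ldots,0)\ \text{ on }[t_0,t_0+\eps],\qquad
\tilde w(t+\lambda)=w(t)\ \text{ for }t\in[t_0+r,t_1].
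\]
Both $z(t_0+r)$ and $\tilde z(t_0+\eps)$ are within $C\eps$ of $z(t_0)$. On
$[t_0+r,t_1]$ the difference $\tilde x(\cdot+\lambda)-x$ is a polynomial of degree
less than $m$. By this and the choice of $H$,
\[
|\tilde z(t+\lambda)-z(t)|\le C\eps,\qquad \tilde x_1^{(k)}(t+\lambda)=y(t)
\qquad(t_0+r\le t\le t_1).
\]
In particular, the Taylor polynomial of $\tilde x$ at $t_1+\lambda$ is $T_{t_1}+D$,
where $\|D\|_{R_*/2}\le C_*\eps$ for a constant $C_*\ge1$, the norm being taken with
origin $t_*$. Choose $r_0$ so that $C_*\eps\le R_*/2$. Apply Lemma~\ref{lem:glue} on
the prepared interval, with $C_*\eps$ in place of $\eps$. By the uniqueness of $r'$,
the arc it provides starts at the time $t_1+\lambda$. So it continues $\tilde x$, and
joins $x$ at $t_*+R_*$. From there on we put $\tilde x=x$.

Let $\phi$ map $[t_0,t_0+r]$ affinely onto $[t_0,t_0+\eps]$, let it equal $t+\lambda$
on $[t_0+r,t_1]$, let it be given by the lemma on $[t_1,t_*+R_*]$, and let it be the
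identity elsewhere. Then $[t_0,t_0+r]\cup F$ is $(M,\eps)$-replaceable with a fixed
$M$. Step~1 follows from \eqref{Q} and \eqref{eq:absorb}.

\smallskip
If $\rho=0$ we are done, so let $\rho>0$. From now on the origin is $t_0$, and
\[
P=\pi T_0,\qquad \kappa=\frac{\rho}{3^mm!},\qquad \rho_1=\min\{\rho,r_0\}.
\]
Enlarge $A_0$ so that $A_0\ge\|\ell\|_1/r_0$. Then $\omega(\rho_1)\le A_0$ in all
cases. For $0<\gamma\le1$, \eqref{eq:super} gives
$\int_0^{\gamma\rho_1}(1+|w|)\le(\sigma A_0+N_\sigma\gamma)\rho_1$. Choosing first
$\sigma$ and then $\gamma$, independently of $t_0$, we obtain for $R_1=\gamma\rho_1$
\begin{equation}
\label{eq:start}
\int_0^{R_1}(1+|w|)\le\eta\kappa,\qquad \omega(R_1)\le A_1:=A_0/\gamma .
\end{equation}
In particular $2R_1\le\rho$. The polynomial $P'$ is not zero and has at most $d-2$
complex zeros. Call $s>0$ \emph{critical} if $|\zeta|/4<s<4|\zeta|$ for one of these
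zeros $\zeta$.

\smallskip
\emph{Step 2. For each $A\ge1$ there is $\Phi(A)\ge16^dA$ such that, if
$[r,R]\subset(0,R_1]$ contains no critical number and $\omega(R)\le A$, then
$\omega(r)\le\Phi(A)$.}

If $r>R/2$, then $\omega(r)\le2A$. So let $r\le R/2$, and let $\tau\in[r/2,2R]$. Each
zero $\zeta$ of $P'$ satisfies $|\zeta|\le r/4$ or $|\zeta|\ge4R$, hence
$|\zeta|\le\tau/2$ or $|\zeta|\ge2\tau$. Therefore
\[
|\tau-\zeta|\ge\tau/2,\qquad |\tau-\zeta|\ge(\tau+|\zeta|)/3 .
\]
The first inequality gives $\tau|P''(\tau)|\le2m|P'(\tau)|$. Applying the second to
each linear factor of $P'$ and expanding the product, we find
\[
|P'(\tau)|\ge3^{-m}\sum_{j=1}^{d-1}\frac{|y^{(j)}(0)|}{(j-1)!}\,\tau^{j-1}
\ge\kappa\tau^{d-2}.
\]
For the last step, keep a term with $|y^{(j)}(0)|=\rho^{d-j}$ and use $\tau\le\rho$.
Thus \eqref{eq:g1} holds. By \eqref{eq:start}, so does \eqref{eq:g2}, with
$\eps=\int_0^r(1+|w|)$.

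Apply Lemma~\ref{lem:glue} to $D=T_0-T_r$, which satisfies $\|D\|_r\le2\eps$ by
\eqref{eq:taylor} and \eqref{eq:norms}. The resulting arc has Taylor polynomial $T_0$
at $r'\le2r$. Extend it by $T_0$ on $[0,r']$ and by $x$ outside $[0,R]$. Extend $\phi$
linearly on $[0,r]$ and by the identity outside $[0,R]$. Then $[0,r]\cup F$ is
$(CA,\eps)$-replaceable, and Step~2 follows from \eqref{Q} and \eqref{eq:absorb}.

\smallskip
\emph{Step 3.} The critical numbers form a union of at most $d-2$ open intervals, each
with endpoints in ratio $16$. So $(0,R_1]$ splits into at most $2d$ consecutive
intervals, closed in $(0,R_1]$, each of which either contains no critical number or
has endpoints in ratio at most $16^d$. Suppose that $\omega\le A$ at the right endpoint
of one of them. Then $\omega\le\Phi(A)$ on all of it: in the first case by Step~2, and
in the second because $r\omega(r)$ is increasing. Starting from \eqref{eq:start}, we
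conclude that $\omega$ is bounded on $(0,R_1]$ by the $2d$-fold iterate of $\Phi$ at
$A_1$. This number does not depend on $t_0$.
\end{proof}

\begin{example}
Let $n=1$, $m\ge2$, and $L=w^2+x^2w^{2N}$ with an integer $N\ge2$, where $w=x^{(m)}$.
Minimizers exist by Tonelli's theorem. The quotient $|\partial L/\partial x|/(1+L)$ is
unbounded along $x=w^{1-N}$, $w\to\infty$, so the integrable bound on
$\partial L/\partial x$ required in \cite{ST,BBM} is not supplied by a growth condition
of Tonelli--Morrey type. By Corollary~\ref{cor:two}, all minimizers are regular, for
every $N$ and all boundary values.
\end{example}


\subsection{Non-occurrence of the Lavrentiev phenomenon}
\label{sec:lav}

When a minimizer in $W^{m,1}$ exists, Theorem~\ref{thm:main} excludes a Lavrentiev gap.
The next result needs neither a minimizer nor coercivity.

\begin{theorem}
\label{thm:approx}
Let $S$ be free and let $L\ge0$ satisfy $(A_1)$. Suppose that for each bounded set
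$Z_0\subset Z$ there is $C$ such that
\begin{equation}
\label{eq:TM}
L(\zeta,w)\le L(z,w)+C\bigl(1+L(z,w)\bigr)|\zeta-z|
\end{equation}
for all $w\in\R^n$ and all $z,\zeta\in Z_0$ with $\zeta_S=z_S$. Then for every
admissible $x$ with $I[x]<\infty$ there are admissible arcs $x_j\in W^{m,\infty}$ such
that $x_j\to x$ in $W^{m,1}$ and $I[x_j]\to I[x]$. In particular, the infima of
\eqref{Pm} over $W^{m,1}$ and over $W^{m,\infty}$ are equal.
\end{theorem}

Condition \eqref{eq:TM} is automatic for $L=L(z_S,w)$. So the theorem applies to every
nonnegative, locally bounded Borel Lagrangian $L(x^{(k)},x^{(m)})$ with $n=1$ or $k=m-1$.

\begin{proof}
We use Ekeland's principle \cite{Ekeland}, with a variant of his metric on controls in
which changes of time are cheap. Recall that if $g$ is absolutely continuous and
nondecreasing, then $g'=0$ a.e.\ on the preimage of a null set. The chain rule and the
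change of variables formula hold for such $g$, products with $g'$ being read as zero
where $g'=0$.

\emph{Step 1: a metric space.}
Let $\mathcal X$ be the set of pairs $X=(g,v)$, where $v$ is an admissible arc and $g$
is an absolutely continuous nondecreasing map of $[a,b]$ onto itself. Write
$z^v=(t,v,\ldots,v^{(m-1)})$. For a.e.\ $s$, let $\mu_X(s)$ be the point mass
\[
\text{of size }\bigl(1+|v^{(m)}(g(s))|\bigr)g'(s)\quad\text{at the point }
\bigl(z^v_S(g(s)),\,v^{(m)}(g(s))\bigr).
\]
It is the zero measure if $g'(s)=0$. Using the total variation norm, put
\[
\dd(X,\tilde X)=\int_a^b\|\mu_X(s)-\mu_{\tilde X}(s)\|\,ds .
\]
The integrand is the absolute difference of the sizes if the two points coincide, and
their sum otherwise. The curve $\Gamma_X=(g,v^{(m-1)}\circ g)$ determines $X$, has a
fixed initial point, and has derivative $(1,v^{(m)}\circ g)\,g'$. Hence
\begin{equation}
\label{eq:gamma}
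\|\Gamma_X'-\Gamma_{\tilde X}'\|_1\le\dd(X,\tilde X),
\end{equation}
and $\dd$ is a metric.

To prove completeness, let $X_j=(g_j,v_j)$ satisfy $\sum_j\dd(X_j,X_{j+1})<\infty$. By
\eqref{eq:gamma}, the curves $\Gamma_{X_j}$ converge in $W^{1,1}$ to a curve $(g,U)$,
and their derivatives converge a.e. For a.e.\ $s$ the sequence $\mu_{X_j}(s)$ is Cauchy,
so one of two things happens. Either the sizes tend to zero, and then $g'(s)=0$ and
$U'(s)=0$. Or the sizes have a positive limit and the point is eventually constant, say
$(\zeta(s),\xi(s))$; then $g'(s)>0$ and $U'(s)=\xi(s)g'(s)$.

In particular $U'=0$ a.e.\ on $\{g'=0\}$. The image of the measure $U'\,ds$ under $g$ is
therefore absolutely continuous. Let $v$ be the arc with the prescribed initial values
whose $m$th derivative is the density of this image. Then $v^{(m-1)}\circ g=U$. Since
the $g_j$ are onto and $\Gamma_{X_j}\to(g,U)$ uniformly, $v_j^{(m-1)}\to v^{(m-1)}$
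uniformly. Thus $v_j\to v$ in $C^{m-1}$, $X=(g,v)\in\mathcal X$, and
$z^{v_j}\circ g_j\to z^v\circ g$. For a.e.\ $s$ with $g'(s)>0$ it follows that
$\zeta(s)=z^v_S(g(s))$ and $\xi(s)=v^{(m)}(g(s))$. So $\mu_{X_j}(s)\to\mu_X(s)$ for
a.e.\ $s$, and $\dd(X_j,X)\to0$ by Fatou's lemma. Hence $\mathcal X$ is complete.

Along the same sequence, the integrands in
\[
I[v_j]=\int_a^bL\bigl(z^{v_j}\circ g_j,\,v_j^{(m)}\circ g_j\bigr)\,g_j'\,ds
\]
converge to the corresponding integrand for $X$ a.e.\ on $\{g'>0\}$. Indeed, the
arguments $z_S$ and $w$ are eventually constant there, and $L$ is continuous in the
others by \eqref{eq:TM}. Every convergent sequence has a subsequence of the above kind.
By Fatou's lemma, $(g,v)\mapsto I[v]$ is lower semicontinuous on $\mathcal X$.

\emph{Step 2: the approximating arcs.}
Choose a continuous superlinear $\theta\ge0$ with $\theta(|x^{(m)}|)\in L^1$. The
Lagrangian $L_j=L+\theta(|w|)/j$ satisfies the hypotheses on $L$, so its integral $I_j$
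is lower semicontinuous too. Let $X_0=(\mathrm{id},x)$. Ekeland's principle, valid for
any nonnegative lower semicontinuous function on a complete metric space, gives
$X_j=(g_j,x_j)$ with
\begin{gather}
I_j[x_j]+j\,\dd(X_j,X_0)\le I_j[x],\label{eq:ek1}\\
I_j[x_j]\le I_j[v]+j\,\dd(X,X_j)\qquad\text{for all }X=(g,v)\in\mathcal X.\label{eq:ek2}
\end{gather}
Fix $j$. The arc $x_j$ satisfies $(A_1)$, $(A_2)$ and $(A_S)$ for $L_j$. Let $E$ be
$(M,\eps)$-replaceable for $x_j$, by means of $\tilde x$ and $\phi$. Then
$X=(\phi\circ g_j,\tilde x)\in\mathcal X$, and the substitution $t=g_j(s)$ gives
\[
\begin{split}
\dd(X,X_j)&\le\int_{E^c}(1+|x_j^{(m)}|)\,|\phi'-1|+\int_E(1+|x_j^{(m)}|)
+\int_{\phi(E)}(1+|\tilde w|)\\
&\le M(M+3)\eps .
\end{split}
\]
Inequality \eqref{eq:compare} was obtained without using minimality. Together with
\eqref{eq:ek2} it shows that $x_j$ satisfies \eqref{Q}. By
Proposition~\ref{prop:core}, $x_j\in W^{m,\infty}$.

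\emph{Step 3: convergence.}
By \eqref{eq:ek1}, $X_j\to X_0$ and $\limsup I[x_j]\le I[x]$. Lower semicontinuity then
gives $I[x_j]\to I[x]$. By \eqref{eq:gamma}, $g_j\to\mathrm{id}$ in $W^{1,1}$. The linear
isometries $V_jf=(f\circ g_j)g_j'$ of $L^1$ thus converge to the identity on continuous
functions, and hence on all of $L^1$. Using \eqref{eq:gamma} once more,
\[
\|x_j^{(m)}-x^{(m)}\|_1\le\|V_jx_j^{(m)}-x^{(m)}\|_1+\|x^{(m)}-V_jx^{(m)}\|_1\to0 .
\qedhere
\]
\end{proof}


\subsection{Sharpness of the condition on $S$}
\label{sec:sharp}

The following examples are of the type introduced by Mani\`a \cite{Mania} and developed in
\cite{BallMizel}. As in Sarychev's example \cite{Sarychev}, a state variable with nonzero
initial velocity can play the part of time.

\begin{theorem}
\label{thm:sharp}
Let $m,n\ge1$ and suppose that $S$ is not free. There are a polynomial Lagrangian
$L(z_S,w)\ge|w|^2$, uniformly convex in $w$, an interval $[0,b]$ and boundary values for
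which
\[
\min_{W^{m,1}}I<\inf_{W^{m,\infty}}I .
\]
In particular, Theorems~\ref{thm:main} and~\ref{thm:approx} fail for $S$, and
Corollary~\ref{cor:two} fails whenever $n\ge2$ and $k\le m-2$.
\end{theorem}

\begin{proof}
The set $S$ contains two coordinates, one of which, $\xi$, is not in $\Stop$. If one of the
two is $t$, we let it be $\xi$. If both belong to the same component of $x$, we let $\xi$
be the one of lower order. After renumbering, the other coordinate is $x_1^k$, and
\[
\xi=t,\qquad\text{or}\qquad\xi=x_2^j\ \ (j\le m-2),\qquad\text{or}\qquad
\xi=x_1^j\ \ (j<k).
\]
Put $d=m-k\ge1$ and $\alpha=d-\frac13$, so that the $d$th derivative of $t^\alpha$ is
$ct^{-1/3}$ with $c=c(d)$. Define $x_*$ on $[0,b]$, $b\le\frac14$, by
$x_*^{(m)}=(ct^{-1/3},0,\ldots,0)$ and the following initial values: all are zero, except
that $x_i^{(j+1)}(0)=1$ if $\xi=x_i^j$. We prescribe the boundary values of $x_*$.

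Let $y$ be the coordinate $x_1^k$ minus its prescribed initial value. Along any admissible
arc, $y(0)=\cdots=y^{(d-1)}(0)=0$ and $y^{(d)}=w_1$. Along $x_*$,
\[
y=t^\alpha,\qquad \xi=t+\gamma\,t^{e}y .
\]
Here $\gamma=0$ and $e=1$ in the first two cases. In the third, $e=k-j$ and
$\gamma=1/((\alpha+1)\cdots(\alpha+e))<1$. Define
\[
H(\xi,y)=\prod_{\tau^{3d-1}=y^3}\bigl(\xi-\tau-\gamma\tau^ey\bigr),\qquad
L=|w|^2+H(\xi,y)^2\,w_1^{18d},
\]
where the product runs over the $3d-1$ complex roots $\tau$, counted with multiplicity.
Being symmetric in the roots, $H$ is a real polynomial in $(\xi,y)$. It vanishes along
$x_*$, where $\tau=t$ is a root. Hence $I[x_*]=3c^2b^{1/3}$.

Now let $x\in W^{m,\infty}$ be admissible, with $I[x]\le1$. Then
$\int_0^b|w|\le\sqrt b\le\frac12$. By Taylor's formula $|\dot\xi-1|\le\frac12$, and so
$\xi(t)\ge t/2$. Since $y(t)=O(t^d)$ as $t\to0$ and $y(b)=b^\alpha$, there is a smallest
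$t_1>0$ with $|y(t_1)|=(t_1/8)^\alpha$. For $0<t\le t_1$ the roots satisfy
$|\tau|=|y(t)|^{1/\alpha}\le t/8$. Hence $|\tau+\gamma\tau^ey|\le t/4$ and
$|H|\ge(t/4)^{3d-1}$. Using $|y(t_1)|\le t_1^{d-1}\int_0^{t_1}|w_1|$ and H\"older's
inequality with exponent $18d$, we obtain
\[
\begin{split}
8^{-\alpha}t_1^{2/3}\le\int_0^{t_1}|w_1|\,dt
&\le C\,t_1^{\frac{12d+1}{18d}}
\Bigl(\int_0^{t_1}t^{6d-2}\,w_1^{18d}\,dt\Bigr)^{\frac1{18d}}\\
&\le C'\,t_1^{2/3}\,I[x]^{\frac1{18d}},
\end{split}
\]
where $C$ and $C'$ depend only on $d$. So the infimum of $I$ over $W^{m,\infty}$ is at
least a positive constant independent of $b$. For small $b$ this constant exceeds
$I[x_*]$. The minimum over $W^{m,1}$ is attained by Tonelli's theorem. Every minimizer
satisfies $(A_1)$, $(A_2)$ and $(A_S)$, and none is regular.
\end{proof}


\section{Conclusions}

For coercive, locally bounded Lagrangians, we have found all the sets of variables in which
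the usual integrable bounds can be omitted: those with at most one element, and those
contained in the components of $x^{(m-1)}$. The same sets govern the absence of the
Lavrentiev phenomenon. In particular, a gap in a scalar problem requires a Lagrangian that
depends on at least two of the variables $t,x,\ldots,x^{(m-1)}$, as in the examples of
Mani\`a and Sarychev, and any two of them are enough to produce one. Our proofs use local
boundedness and, for regularity, superlinear growth along the minimizer. We have not treated
the extended valued or slowly growing Lagrangians that \cite{BBM} allows in the case of the
variable $x^{(m-1)}$.


\begin{thebibliography}{99}

\bibitem{ASC}
G.~Alberti and F.~Serra Cassano, Non-occurrence of gap for one-dimensional autonomous
functionals, in \emph{Calculus of Variations, Homogenization and Continuum Mechanics
(Marseille, 1993)}, World Scientific, 1994, 1--17.

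\bibitem{AAB}
L.~Ambrosio, O.~Ascenzi and G.~Buttazzo, Lipschitz regularity for minimizers of integral
functionals with highly discontinuous integrands, \emph{J. Math. Anal. Appl.} 142 (1989),
301--316.

\bibitem{BallMizel}
J.~M.~Ball and V.~J.~Mizel, One-dimensional variational problems whose minimizers do not
satisfy the Euler--Lagrange equation, \emph{Arch. Rational Mech. Anal.} 90 (1985), 325--388.

\bibitem{BBM}
J.~Bernis, P.~Bettiol and C.~Mariconda, Higher order problems in the calculus of
variations: Du Bois-Reymond condition and regularity of minimizers, \emph{J. Convex Anal.}
27 (2020), 179--204.

\bibitem{CV85}
F.~H.~Clarke and R.~B.~Vinter, Regularity properties of solutions to the basic problem in
the calculus of variations, \emph{Trans. Amer. Math. Soc.} 289 (1985), 73--98.

\bibitem{CV90}
F.~H.~Clarke and R.~B.~Vinter, A regularity theory for variational problems with higher
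order derivatives, \emph{Trans. Amer. Math. Soc.} 320 (1990), 227--251.

\bibitem{DMF}
G.~Dal Maso and H.~Frankowska, Autonomous integral functionals with discontinuous nonconvex
integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and
Hamilton--Jacobi equations, \emph{Appl. Math. Optim.} 48 (2003), 39--66.

\bibitem{Ekeland}
I.~Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{Ferriero}
A.~Ferriero, The approximation of higher-order integrals of the calculus of variations and
the Lavrentiev phenomenon, \emph{SIAM J. Control Optim.} 44 (2005), 99--110.

\bibitem{GLV}
C.~Gavriel, S.~Lopes and R.~B.~Vinter, Regularity of minimizers for higher order variational
problems in one independent variable, \emph{Annu. Rev. Control} 35 (2011), 172--177.

\bibitem{GV}
C.~Gavriel and R.~B.~Vinter, Regularity of minimizers for second order variational problems
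in one independent variable, \emph{Discrete Contin. Dyn. Syst.} 29 (2011), 547--557.

\bibitem{Mania}
B.~Mani\`a, Sopra un esempio di Lavrentieff, \emph{Boll. Un. Mat. Ital.} 13 (1934), 147--153.

\bibitem{Sarychev}
A.~V.~Sarychev, First- and second-order integral functionals of the calculus of variations
which exhibit the Lavrentiev phenomenon, \emph{J. Dynam. Control Systems} 3 (1997), 565--588.

\bibitem{SarTor}
A.~V.~Sarychev and D.~F.~M.~Torres, Lipschitzian regularity of minimizers for optimal control
problems with control-affine dynamics, \emph{Appl. Math. Optim.} 41 (2000), 237--254.

\bibitem{ST}
M.~R.~Sidi Ammi and D.~F.~M.~Torres, Regularity of solutions to higher-order integrals of the
calculus of variations, arXiv:0707.2816 (2007).

\end{thebibliography}

\end{document}
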